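# Time-Data Tradeoffs in Low-Rank Tensor Completion via a Debiased Proximal-Gradient Homotopy Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a debiased proximal-gradient homotopy method completes incoherent low-rank tensors from a number of entries that does not depend on the condition number. For a $\mu$-incoherent $d\times d\times d$ tensor of multilinear rank $r$, a random sample of $m\gtrsim m_0=(\mu rd)^{3/2}\log^2d+\mu^3r^4d\log^4d$ noiseless entries suffices. If the row space of one unfolding is also incoherent, $m_0$ drops to $\mu rd^{3/2}\log^2d+(\mu r)^3d\log^4d$, which is linear in the rank for $\mu r\lesssim d^{1/4}/\log d$. The factors need not be orthogonal or random. With high probability, the error decays at the linear rate $O(\sqrt{m_0/m})$ for $d^{10}$ iterations. The sample is drawn once and divided into $O(\log d)$ batches, which a randomized restart allows us to reuse. The first bound extends to every odd order.

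## I. Introduction

Many data sets are multiway arrays of which only a small part is observed. In tensor completion we are given

$$y_{ijk}=T_{ijk}+\omega_{ijk},\qquad (i,j,k)\in\Omega, \tag{1}$$

where $T$ is an unknown low-rank tensor, $\Omega$ is a random set of about $m$ positions, and $\omega$ is noise. The task is to reconstruct all of $T$.

A time-data tradeoff describes how the convergence rate of an algorithm improves as $m$ grows. Oymak, Recht and Soltanolkotabi [2] obtained such tradeoffs for projected gradient descent. Oymak and Soltanolkotabi [3] treated the proximal-gradient homotopy method, assuming new data at every iteration. Lv, Cui and Liu [1] removed that assumption for sparse vectors and low-rank matrices, by showing that a well-chosen threshold keeps the iterates structured. Their proof uses the restricted isometry of sub-Gaussian measurements, which entry sampling lacks.

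For matrix completion, the optimal sample size is now known to be attainable, whatever the condition number $\kappa$ [4]–[6]. These results also cover tensors of even order, which unfold into square matrices. A $d\times d\times d$ tensor only unfolds into a $d\times d^2$ matrix, and completing such a matrix takes at least $d^2$ entries. The expected limit for efficient tensor algorithms is $d^{3/2}$ [7].

The guarantees known to us at that scale are of three kinds.

- About $rd^{3/2}$ entries give *approximate* recovery, with an error that decays polynomially in $m$ [7], [8].
- About $rd^{3/2}$ entries give exact recovery by semidefinite programming when the components are *orthogonal* [9] or *random* [10].
- Iterative methods reach high precision for more general tensors, but their sample size grows *polynomially in the conditioning and superlinearly in $r$* [11]–[14]. For multilinear rank $r$, the leading terms are $r^{7/2}d^{3/2}$ in [11] and $r^{5/2}d^{3/2}$ in [12], multiplied by powers of $\mu$, $\kappa$ and $\log d$.

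This paper uses homotopy to remove $\kappa$ and to lower the power of $r$. Up to logarithms, the leading term becomes $(\mu rd)^{3/2}$ under the usual incoherence assumption. It becomes $\mu rd^{3/2}$ when one row space is incoherent too. Both bounds carry an additional term of order $\mathrm{poly}(\mu r)\,d\log^4d$; see Corollary 1. Section III analyzes one pass over the data, and Section IV shows how to make many passes over the same noiseless sample.

## II. Preliminaries

The letter $C$ denotes an absolute constant that may change between occurrences. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{2,\infty}$ is the largest row norm.

To cover all odd orders at once, we work in $\mathbb R^{n\times n\times n_3}$ with $n_3\le n$. The unfolding $H_{(1)}$ has rows indexed by $i$ and columns by $(j,k)$, and $H_{(2)},H_{(3)}$ are analogous. Mode products are defined by $(H\times_sS)_{(s)}=SH_{(s)}$.

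**Definition 1 (Leverage).** The leverage of a subspace with orthogonal projector $P$ is $\max_i\|Pe_i\|^2$.

Throughout, $T\ne0$ is fixed before sampling. We are given numbers $\beta\le\alpha\le\alpha'\le1$, $r_1\le n$ and $r_3\le n_3$ such that:

- the column spaces of $T_{(1)}$ and $T_{(2)}$ have leverage at most $\alpha$;
- the column space of $T_{(3)}$ has leverage at most $\alpha'$;
- the row space of $T_{(1)}$ has leverage at most $\beta$;
- $\operatorname{rank}T_{(1)}\le r_1$ and $\operatorname{rank}T_{(3)}\le r_3$.

The row space of $T_{(1)}$ lies in the tensor product of the other two column spaces, so $\beta=\alpha\alpha'$ is always admissible. Note also that $\alpha\ge1/n$ and $\beta\ge1/(nn_3)$.

**Definition 2 (Profile norm).** For a tensor $H$, let

$$\|H\|_\diamond=\max\left\{\max_i\frac{\|H_{i::}\|_F}{\sqrt\alpha},\ \max_{j,k}\frac{\|H_{:jk}\|}{\sqrt\beta},\ \max_{i,j,k}\frac{|H_{ijk}|}{\sqrt{\alpha\beta}}\right\}.$$

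It follows from the definitions that

$$\|H\|_F\le\sqrt{n\alpha}\,\|H\|_\diamond,\qquad \|H\|_\diamond\le n^{3/2}\|H\|_F,\qquad \|T\|_\diamond\le\|T_{(1)}\|. \tag{2}$$

**Definition 3 (Shrinkage).** Let $\phi_\lambda(x)=1-\lambda/\sqrt x$ for $x>\lambda^2$, and $\phi_\lambda(x)=0$ otherwise. We apply $\phi_\lambda$ to a symmetric matrix through its eigenvalues. Thus $\phi_\lambda(YY^\top)Y$ is the proximal map of $\lambda\|\cdot\|_*$ at $Y$.

Finally, let $L\ge\log_2n$ be a positive multiple of $4$. It controls the failure probability. Define

$$w=\max\{r_3,\ \alpha\alpha'/\beta\},\qquad p_0=L\sqrt{\alpha\beta}+L^3wn\alpha\beta. \tag{3}$$

## III. Time-Data Tradeoffs in a Single Pass

A *batch* is a set of observations (1) that contains each position independently with probability $q$. The noise variables are centered, bounded by $\delta$, and independent of each other and of the positions. Different batches are independent. The residual of $X_t$ on a batch is the tensor equal to $(y-X_t)/q$ on the batch and to zero elsewhere. Adding it to $X_t$ is a gradient step on the squared loss.

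Let $R,R',R''$ be the residuals of $X_t$ on three batches. With continuation parameter $\lambda_t$, the update is

$$\begin{aligned}
G&=(X_t+R)_{(1)}(X_t+R)_{(1)}^\top-(1-q)\operatorname{diag}\big(R_{(1)}R_{(1)}^\top\big), & S&=\phi_{\lambda_t}(G),\\
Y&=(X_t+R')\times_1S, & S'&=\phi_{\lambda_t/\sqrt w}\big(Y_{(3)}Y_{(3)}^\top\big),\\
X_{t+1}&=(X_t+R'')\times_1S\times_3S'.
\end{aligned}\tag{4}$$

This modifies the nuclear-norm proximal step in two main ways. First, the diagonal of the Gram matrix is corrected using the *residual*. The error of this correction then scales with the current error, rather than with the largest singular value of $T$. Second, mode 3 is shrunk only after mode 1 has been compressed. The compression removes most of the noise and permits the smaller threshold $\lambda_t/\sqrt w$.

For a sufficiently large absolute constant $C_0$, set

$$\rho=C_0\sqrt{p_0/q},\quad \xi=(\rho+C_0\alpha^{1/4})\|\mathbf 1\|_\diamond,\quad \Delta_{t+1}=\rho\Delta_t+\xi\delta,\quad \lambda_t=\Delta_{t+1}/25, \tag{5}$$

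where $\mathbf 1$ is the all-ones tensor. In [1] the threshold controls the rank of the next iterate. Here it also controls how the error is spread over slices, fibers and entries.

**Lemma 1 (Rank and profile controlled by $\lambda_t$).** *Suppose that $\rho\le1$, that $X_t$ is independent of the three batches, and that $\|X_t-T\|_\diamond\le\Delta_t$. With probability at least $1-Cn^3e^{-L/2}$, the update (4)–(5) satisfies*

$$\operatorname{rank}(X_{t+1})_{(1)}\le r_1,\qquad \operatorname{rank}(X_{t+1})_{(3)}\le r_3,\qquad \|X_{t+1}-T\|_\diamond\le\Delta_{t+1}.$$

Iterating the lemma gives the tradeoff for one pass.

**Theorem 1 (Time-data tradeoffs in a single pass).** *Let $X_0=0$, $\Delta_0\ge\|T_{(1)}\|$ and $\rho<1$. Run $J$ updates (4)–(5) on $3J$ independent batches. With probability at least $1-CJn^3e^{-L/2}$,*

$$\|X_t-T\|_\diamond\le\rho^t\Delta_0+\frac{\xi\delta}{1-\rho}\qquad\text{for all }t\le J.$$

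**Remark 1 (Linear convergence rate).** The rate $\rho$ is inversely proportional to the square root of the batch size. The theorem needs no spectral gap and no lower bound on the nonzero singular values. Multiplying its right side by $\sqrt{n\alpha}$ bounds the Frobenius error, and multiplying by $\sqrt{\alpha\beta}$ bounds the entrywise error. We do not claim that the noise term is optimal.

## IV. Time-Data Tradeoffs on a Fixed Sample

Theorem 1 consumes new data at every step. Its sample size therefore grows with the accuracy, and hence with $\log\kappa$ if the weakest component is to be resolved. We now take $\delta=0$ and reuse one sample.

A pass reduces the error by a large power of $n$. We give back part of this gain by adding a random perturbation much larger than the remaining error. The perturbed iterate then has almost the same distribution as a perturbation of $T$, which does not depend on the sample.

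For a tensor $X$ and $\tau>0$, define $\mathrm{Restart}(X,\tau)$ as follows. For $s=1,3$, let $P_s$ be the orthogonal projector onto the range of $X_{(s)}\Theta_s+\tau\Theta_s'$, where $\Theta_s$ and $\Theta_s'$ have $2r_s+3$ columns. Then put

$$\mathrm{Restart}(X,\tau)=(X+\tau\Theta)\times_1P_1\times_3P_3.$$

All entries of $\Theta,\Theta_s,\Theta_s'$ are new independent standard Gaussians.

**Lemma 2 (A restart forgets the sample).** *The total variation distance between the laws of $\mathrm{Restart}(X,\tau)$ and $\mathrm{Restart}(T,\tau)$ is at most $2n\|X-T\|_\diamond/\tau$. Moreover, $\mathbb E\|\mathrm{Restart}(T,\tau)-T\|_\diamond\le4n^3\tau$.*

Let $\Omega$ contain each position independently with probability $p$. Define $q$ by $1-(1-q)^{3L}=p$, so that $q\ge p/(3L)$. Give each observed position a vector of $3L$ independent Bernoulli($q$) labels, conditioned on not all being zero. This standard construction writes $\Omega$ as a union of $3L$ independent batches.

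> **Algorithm 1: Debiased homotopy method for tensor completion**
>
> **Input:** the observed entries, $p$, $L$, $\alpha,\alpha',\beta,r_1,r_3$, $\Delta_0$ and $t_{\max}$.
>
> Divide $\Omega$ into $3L$ batches and set $X_0=0$. For $t=0,\dots,t_{\max}-1$:
>
> 1. Compute $X_{t+1}$ and $\Delta_{t+1}$ by (4)–(5), using the next three batches in cyclic order.
> 2. If $L$ divides $t+1$, replace $X_{t+1}$ by $\mathrm{Restart}(X_{t+1},e^L\Delta_{t+1})$, and then replace $\Delta_{t+1}$ by $e^{2L}\Delta_{t+1}$.
>
> **Return** $X_{t_{\max}}$.

Each iteration takes two symmetric eigendecompositions of size at most $n$ and polynomially many other operations.

**Theorem 2 (Time-data tradeoffs on a fixed sample).** *There is an absolute constant $C_1$ with the following property. If $\delta=0$, $\Delta_0\ge\|T_{(1)}\|$ and $p>C_1Lp_0$, then with probability at least $1-Ct_{\max}n^3e^{-L/2}$, Algorithm 1 satisfies*

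$$\|X_t-T\|_\diamond\le\left(\frac{C_1Lp_0}{p}\right)^{t/2}\Delta_0\qquad\text{for all }t\le t_{\max}.$$

To express this in the usual parameters, consider a tensor of order $2l+1$ with all sides equal to $d$. Call it *$(\mu,r)$-incoherent*, where $\mu r\le d$, if each single-mode unfolding has rank at most $r$ and a column space of leverage at most $\mu r/d$. We reshape it to size $d^l\times d^l\times d$, and write $m=pd^{2l+1}$ for the expected sample size.

**Corollary 1 (Sample complexity).** *Let $T$ be $(\mu,r)$-incoherent and observed without noise, and let $\Delta_0\ge\|T_{(1)}\|$. Define $m_0$ in one of two ways.*

*(a) For any order $2l+1\ge3$,*

$$m_0=(\mu rd)^{l+1/2}\log^2d+r(\mu r)^{2l+1}d^l\log^4d.$$

*(b) For order three, if the row space of $T_{(1)}$ has leverage at most $\mu r/d^2$,*

$$m_0=\mu rd^{3/2}\log^2d+(\mu r)^3d\log^4d.$$

*There is a constant $C_l'$, depending only on $l$, such that if $m>C_l'm_0$, then Algorithm 1 with a suitable $L\asymp l\log d$ satisfies*

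$$\|X_t-T\|_F\le(\mu r)^{l/2}\left(\frac{C_l'm_0}{m}\right)^{t/2}\Delta_0\qquad\text{for all }t\le d^{10},$$

*with probability at least $1-d^{-10}$.*

**Remark 2 (Range and accuracy).** For order three, the first term of $m_0$ dominates, up to logarithms, when $\mu r\lesssim d^{1/5}$ in (a) and when $\mu r\lesssim d^{1/4}$ in (b). The horizon $d^{10}$ is a convenient choice. In general, reaching error $\varepsilon\Delta_0$ at rate $1/2$ needs only $L\asymp\log n+\log\log(1/\varepsilon)$ in Theorem 2.

**Remark 3 (Non-orthogonal components).** Let $T=\sum_{s\le r}\sigma_s\,a_s\otimes b_s\otimes c_s$, with unit vectors whose entries are at most $\sqrt{\nu/d}$ in absolute value. Suppose that each of the three families has Gram matrix at least $\eta I$. By the Schur product theorem, so does the family $\{b_s\otimes c_s\}$. Hence (b) applies with $\mu=\nu^2/\eta$, for arbitrary weights $\sigma_s$. For bounded $\mu$ and $r\lesssim d^{1/4}/\log d$, this gives the $rd^{3/2}$ scale of [9] without orthogonality or semidefinite programming. The results in [9], [10] allow larger ranks.

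**Remark 4 (Sharpness).** Take a tensor of side $d_0$ with bounded rank and incoherence. Place it as one block of a block-diagonal tensor of side $d$, whose other blocks are known and of the same type. The result has bounded $\mu$ and $r\asymp d/d_0$. Sampling $(\mu rd)^{3/2}$ of its entries reveals about $d_0^{3/2}$ entries of the unknown block. Lowering the exponent of $r$ in the leading term of (a) would therefore break the $d_0^{3/2}$ barrier, for which [7] gives evidence in the noisy setting. We prove no unconditional lower bound.

**Remark 5 (Related works).** Correcting the diagonal of an unfolded Gram matrix is a standard initialization [8], [11], [15]. Stagewise treatment of the spectrum reduces the dependence on $\kappa$ in matrix completion [16]–[18] and in heteroskedastic PCA [19]. Our row-wise bounds use a walk expansion in the tradition of [17], [20], adapted to unbalanced variances. The idea that added noise permits data reuse comes from adaptive data analysis [21]. Our contributions are the two-threshold update, which contracts the bound on the profile norm, and its combination with the restart.

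## V. Conclusion

We have proved time-data tradeoffs for completing incoherent tensors of odd order from one noiseless sample, whose size is independent of the condition number. For order three and one incoherent row space, the leading term is linear in the rank. Two questions remain open. Our method cycles through batches, and we do not know whether the full gradient can be used at every step, as in [1]. We also do not know the best power of $r$ in the second term of $m_0$.

## Appendix A. Proofs of Lemma 1 and Theorem 1

We use the following form of Rosenthal's inequality. Its second assertion follows from the first by Markov's inequality with $u=L$.

**Fact 1** ([22, Theorem 4.1]). Let $x_a$ be independent centered random vectors in a Euclidean space, with $\|x_a\|\le b$ and $\sum_a\mathbb E\|x_a\|^2\le\sigma^2$. For $u\ge2$,

$$\mathbb E\Big\|\sum_ax_a\Big\|^u\le(C\sqrt u\,\sigma)^u+(Cu)^u\min\{b^u,\sigma^2b^{u-2}\}.$$

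In particular, $\|\sum_ax_a\|\le C(\sigma\sqrt L+bL)$ with probability at least $1-e^{-L}$.

Both shrinkage steps in (4) are handled by the next two lemmas. The first is deterministic.

**Lemma 3.** *Let $A=U\Sigma B^\top$ be a compact singular value decomposition, and let $\gamma\le1$. Let*

$$G=AA^\top+AE^\top+EA^\top+N+D,$$

*with $N$ and $D$ symmetric, and put $Z=EB$. Suppose that for some $\epsilon\le\lambda/4$ and all integers $a\ge0$,*

$$\|N\|\le\epsilon^2,\quad\|Z\|\le\epsilon,\quad\|N^aU\|_{2,\infty}\le\sqrt\gamma\,\epsilon^{2a},\quad\|N^aZ\|_{2,\infty}\le\sqrt\gamma\,\epsilon^{2a+1}. \tag{6}$$

*Suppose also that $\|D\|\le\sqrt\gamma\,\lambda^2/16$. Then the range of $S=\phi_\lambda(G)$ has dimension at most $\operatorname{rank}A$ and leverage at most $9\gamma$. Moreover,*

$$\|(I-S)A\|\le2\lambda,\qquad\|(I-S)A\|_{2,\infty}\le6\sqrt\gamma\,\lambda.$$

*Proof.* We may take $\epsilon=\lambda/4$. Put $\tilde A=U\Sigma+Z$. Then

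$$\|G-\tilde A\tilde A^\top\|=\|N+D-ZZ^\top\|\le\lambda^2/4.$$

Weyl's inequality gives the rank bound. Since $(I-S)G(I-S)\preceq\lambda^2I$, we have $\|(I-S)\tilde A\|^2\le5\lambda^2/4$. Therefore $\|(I-S)A\|\le2\lambda$.

If $S=0$, the remaining claims follow from $\|U\|_{2,\infty}\le\sqrt\gamma$. Otherwise let $\Lambda$ be the diagonal matrix of eigenvalues of $G$ above $\lambda^2$, with orthonormal eigenvectors $V$. Put

$$M=\Sigma U^\top V\Lambda^{-1/2}=(\tilde A-Z)^\top V\Lambda^{-1/2}.$$

Since $\tilde A\tilde A^\top\preceq G+\lambda^2I/4$, we get $\|M\|\le\sqrt{5/4}+1/4\le2$. For some matrix $M_0$, the equation $V=GV\Lambda^{-1}$ takes the form

$$V=UM_0+W\Lambda^{-1/2},\qquad W=ZM+(N+D)V\Lambda^{-1/2}. \tag{7}$$

Here $\|W\|\le\lambda$, so $\|M_0\|\le2$.

Define $[\![F]\!]=\sup_{a\ge0}\epsilon^{-2a}\|N^aF\|_{2,\infty}$. This norm satisfies

$$[\![F]\!]\le\|F\|,\qquad[\![NF]\!]\le\epsilon^2[\![F]\!],\qquad[\![FF']\!]\le[\![F]\!]\,\|F'\|.$$

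By (6) and (7),

$$[\![V]\!]\le\Big(2+\frac12+\frac1{16}\Big)\sqrt\gamma+\frac1{16}[\![V]\!].$$

Thus $[\![V]\!]\le3\sqrt\gamma$, which proves the leverage bound. Substituting in (7) gives $\|W\|_{2,\infty}\le\sqrt\gamma\,\lambda$.

Let $P=UU^\top$. Since $SA=V\Lambda^{1/2}\phi_\lambda(\Lambda)M^\top B^\top$, equation (7) gives

$$(I-S)A=P(I-S)A-(I-P)W\phi_\lambda(\Lambda)M^\top B^\top.$$

The first term has row norms at most $2\sqrt\gamma\,\lambda$. The matrix $(I-P)W$ has row norms at most $2\sqrt\gamma\,\lambda$, so the second term has row norms at most $4\sqrt\gamma\,\lambda$. ∎

**Lemma 4.** *Let $E$ be a random matrix with at most $n$ rows, whose columns are partitioned into groups $c$. Let $E_{ic}$ be the part of row $i$ in group $c$. Suppose that the $E_{ic}$ are independent and centered. Suppose also that, for some $\theta>0$, $\zeta\ge1$ and numbers $v_{ic}$,*

$$\mathbb E\|E_{ic}\|^u\le v_{ic}(\theta/L)^{(u-2)/2}\quad(2\le u\le L), \tag{8}$$

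$$\sum_cv_{ic}\le\theta\zeta,\qquad\sum_iv_{ic}\le\theta/\zeta,\qquad v_{ic}\le\theta/(L\zeta). \tag{9}$$

*Let $A=U\Sigma B^\top$ be fixed, with $\|U\|_{2,\infty}^2\le\gamma$ and $\|B_c\|^2\le\gamma/\zeta$. Here $1/n\le\gamma\le1$, and $B_c$ consists of the rows of $B$ in group $c$. Let $N=EE^\top-\operatorname{diag}(EE^\top)$. If $\zeta=1$, the choice $N=EE^\top$ is also allowed.*

*Then (6) holds with $\epsilon^2=CL\theta(1+\gamma L)$, with probability at least $1-CnLe^{-L/2}$.*

*Proof.* See Appendix C. ∎

**Proof of Lemma 1.** Condition on $X_t$. Write

$$H=T-X_t,\qquad\lambda=\lambda_t,\qquad\bar\delta=\delta\|\mathbf 1\|_\diamond,\qquad\Gamma=\Delta_t+\bar\delta.$$

Then

$$\lambda=\frac{C_0}{25}\Big(\Gamma\sqrt{p_0/q}+\alpha^{1/4}\bar\delta\Big). \tag{10}$$

None of the constants $C$ below depends on $C_0$.

From $p_0\le q\le1$, $w\ge\max\{1,\alpha\alpha'/\beta\}$, $n\alpha\ge1$ and $n^2\beta\ge1$, we obtain

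$$L^3\alpha\alpha'\le L^3n\alpha^2\alpha'\le p_0,\qquad\alpha\le1/L,\qquad L\le n,\qquad L^3\alpha/q\le n. \tag{11}$$

Write $R=H+E$, so that $X_t+R=T+E$. Define $E'$ and $E''$ in the same way. Put $g_{ijk}=|H_{ijk}|+\delta$. The three noise tensors have independent centered entries, and each satisfies

$$|E_{ijk}|\le g_{ijk}/q,\qquad\mathbb EE_{ijk}^2\le g_{ijk}^2/q,\qquad\text{where }\|g\|_\diamond\le\Gamma. \tag{12}$$

**Step 1: Shrinkage in mode 1.** Apply Lemma 4 to $E_{(1)}$ and $A=T_{(1)}$, with one column $c=(j,k)$ per group and

$$v_{ic}=g_{ic}^2/q,\qquad\theta=\sqrt{\alpha\beta}\,\Gamma^2/q,\qquad\zeta=\sqrt{\alpha/\beta},\qquad\gamma=\alpha.$$

Condition (8) holds because $E_{ic}^2\le\alpha\beta\Gamma^2/q^2\le\theta/L$. Condition (9) follows from (12) and $\alpha\le1/L$. Also $\|B_c\|^2\le\beta\le\alpha/\zeta$. Hence (6) holds with $\epsilon^2\le Cp_0\Gamma^2/q$.

The matrix $G$ in (4) has the form required by Lemma 3, with $D$ diagonal. If $\chi_{ic}$ is the indicator of the batch, then

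$$D_{ii}=\sum_c\big(E_{ic}^2-(1-q)R_{ic}^2\big)=\sum_c\Big(H_{ic}^2+\frac{\chi_{ic}}q(\omega_{ic}^2-H_{ic}^2)\Big).$$

Its mean lies in $[0,\alpha\bar\delta^2]$. The centered summands are bounded by $2\alpha\beta\Gamma^2/q$ and have total variance at most $\alpha^2\beta\Gamma^4/q$. By Fact 1,

$$\|D\|\le\sqrt\alpha\,\big(\sqrt\alpha\,\bar\delta^2+Cp_0\Gamma^2/q\big).$$

In view of (10), Lemma 3 applies when $C_0$ is large. The range of $S$ therefore has dimension at most $r_1$ and leverage at most $9\alpha$. The row space of $(I-S)T_{(1)}$ has leverage at most $\beta$, so the two norm bounds in Lemma 3 give

$$\|T\times_1(I-S)\|_\diamond\le6\lambda. \tag{13}$$

**Step 2: Shrinkage in mode 3.** Condition on such an $S$. Put $\tilde T=T\times_1S$ and $F=(E'\times_1S)_{(3)}$, so that $Y_{(3)}=\tilde T_{(3)}+F$. Group the columns of $F$ by the index $j$. The blocks

$$F_{kj}=\sum_iE'_{ijk}\,e_i^\top S$$

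are independent. Each has total variance at most $v=9\alpha\beta\Gamma^2/q$, and its summands have squared norm at most $v\alpha/q$. For $2\le u\le L$, Fact 1 and (11) give

$$\mathbb E\|F_{kj}\|^u\le Cv\big(CLv+CL^2v\alpha/q\big)^{(u-2)/2}\le Cv\,(Cnv)^{(u-2)/2}.$$

Thus (8) and (9) hold with $\zeta=1$ and $\theta=CLnv$.

The column space of $\tilde T_{(3)}$ lies in that of $T_{(3)}$. Any unit vector in its row space, viewed as an array indexed by $(i,j)$, has its mode-2 fibers in the column space of $T_{(2)}$. Hence $\|B_j\|^2\le\alpha\le\alpha'$. Lemma 4, with $\gamma=\alpha'$ and $N=FF^\top$, now gives (6) with

$$\epsilon^2\le CL^3nv\le\frac{Cp_0\Gamma^2}{wq}.$$

We can therefore apply Lemma 3 with $D=0$ and threshold $\lambda/\sqrt w$. It shows that the range of $S'$ has dimension at most $r_3$ and leverage at most $9\alpha'$. It also shows that $K=\tilde T\times_3(I-S')$ satisfies

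$$\|K\|_F\le2\lambda\sqrt{r_3/w}\le2\lambda,\qquad\|K_{::k}\|_F\le6\lambda\sqrt{\alpha'/w}.$$

The mode-2 fibers of $K$ lie in the column space of $T_{(2)}$. Therefore

$$\|K_{:jk}\|\le\sqrt\alpha\,\|K_{::k}\|_F\le6\lambda\sqrt\beta.$$

By the leverage bound of Step 1, any tensor $H'$ whose mode-1 fibers lie in the range of $S$ obeys

$$\|H'\|_\diamond\le3\max\Big\{\|H'\|_F,\ \max_{j,k}\|H'_{:jk}\|/\sqrt\beta\Big\}. \tag{14}$$

This applies to $K$ and gives $\|K\|_\diamond\le18\lambda$.

**Step 3: The retained noise.** Condition on $S$ and $S'$, and let

$$Q=E''\times_1S\times_3S'=\sum_{i,j,k}E''_{ijk}\,(Se_i)\otimes e_j\otimes(S'e_k).$$

In Frobenius norm, the summands are bounded by $\sqrt{\alpha\beta}\,\Gamma/q$. Their total variance is at most $81n\alpha^2\alpha'\Gamma^2/q$. Fact 1 and (11) give $\|Q\|_F\le C\Gamma\sqrt{p_0/q}$.

Next consider a fiber,

$$Q_{:jk}=\sum_{i,k'}E''_{ijk'}\,S'_{kk'}\,Se_i.$$

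We have $|S'_{kk'}|\le9\alpha'$ and $\sum_{k'}(S'_{kk'})^2\le9\alpha'$. The summands are thus bounded by $27\alpha\alpha'\sqrt\beta\,\Gamma/q$, and their total variance is at most $81\alpha\alpha'\beta\Gamma^2/q$. Fact 1 and (11) give $\|Q_{:jk}\|\le C\sqrt\beta\,\Gamma\sqrt{p_0/q}$ for all $j,k$. By (10) and (14), $\|Q\|_\diamond\le\lambda$ when $C_0$ is large.

Finally,

$$T-X_{t+1}=T\times_1(I-S)+K-Q.$$

Its profile norm is at most $(6+18+1)\lambda=\Delta_{t+1}$. The rank bounds follow from those for $S$ and $S'$. We used Lemma 4 twice and the tail bound in Fact 1 at most $n^2+n+1$ times. Since $L\le n$, a union bound gives the stated probability. ∎

**Proof of Theorem 1.** By (2), $\|X_0-T\|_\diamond\le\Delta_0$. Each $X_t$ is independent of the batches used to update it. Apply Lemma 1 inductively, take a union bound, and solve the recursion (5). ∎

## Appendix B. Proofs of Lemma 2, Theorem 2 and Corollary 1

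**Fact 2** ([23, Theorem 10.5]). Let $a,b\ge2$, let $M$ have at least $a+b$ rows and columns, and let $\Theta$ be standard Gaussian with $a+b$ columns. The projector $P$ onto the range of $M\Theta$ satisfies

$$\mathbb E\|(I-P)M\|_F\le\Big(1+\frac a{b-1}\Big)^{1/2}\Big(\sum_{j>a}\sigma_j(M)^2\Big)^{1/2}.$$

**Proof of Lemma 2.** The restart is a function of $X+\tau\Theta$ and the two matrices $X_{(s)}\Theta_s+\tau\Theta'_s$. Given $\Theta_1$ and $\Theta_3$, these are jointly Gaussian with covariance $\tau^2I$. Replacing $X$ by $T$ changes only their mean. Averaged over $\Theta_1,\Theta_3$, the Kullback–Leibler divergence is

$$\frac{(2r_1+2r_3+7)\|X-T\|_F^2}{2\tau^2}\le\frac{11n^2\|X-T\|_\diamond^2}{2\tau^2}.$$

Pinsker's inequality proves the first claim.

Now let $X=T$. Apply Fact 2 to $M=[T_{(s)},\tau I]$ with $a=r_s+1$ and $b=r_s+2$. The singular values of $M$ beyond the first $r_s$ equal $\tau$, so

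$$\mathbb E\|(I-P_s)T_{(s)}\|_F\le\sqrt{2n}\,\tau.$$

If $M$ has fewer than $a+b$ rows, then $P_s=I$ almost surely and the bound still holds. It follows that

$$\mathbb E\|\mathrm{Restart}(T,\tau)-T\|_F\le2\sqrt{2n}\,\tau+n^{3/2}\tau\le4n^{3/2}\tau.$$

Together with (2), this proves the second claim. ∎

**Proof of Theorem 2.** Take $C_1=3e^4C_0^2$, so that $e^2\rho\le(C_1Lp_0/p)^{1/2}<1$. The numbers $\Delta_t$ are deterministic and satisfy

$$\Delta_t\le\rho^te^{2L\lfloor t/L\rfloor}\Delta_0\le(e^2\rho)^t\Delta_0.$$

It is therefore enough to show that $\|X_t-T\|_\diamond\le\Delta_t$ throughout the run.

**Step 1: An ideal run.** Consider a run on the same batches in which every restart is applied to $T$ in place of the current iterate. The starting point of each pass is then independent of all batches.

The first starting point satisfies the required bound by (2). A later one has $\tau=e^L\Delta$ and the new bound $e^{2L}\Delta=e^L\tau$. By Lemma 2 and Markov's inequality, it violates this bound with probability at most $4n^3e^{-L}$.

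Within a pass each batch is used once, so Lemma 1 applies to every update. A union bound, which needs no independence between passes, shows that all bounds hold in the ideal run with probability at least $1-Ct_{\max}n^3e^{-L/2}$.

**Step 2: Coupling.** Construct the real and ideal runs together, conditionally on the batches. At each restart, couple their outputs maximally given the past. The ideal output always has conditional law $\mathrm{Restart}(T,\tau)$, so the ideal run keeps the distribution used in Step 1.

Suppose that the runs agree before a restart and that $\|X-T\|_\diamond\le\Delta$ at that point. By Lemma 2, they disagree after it with probability at most $2ne^{-L}$. Between restarts they apply the same deterministic maps. Summing over the restarts and adding the failure probability of Step 1 completes the proof. ∎

**Proof of Corollary 1.** Leverages multiply under tensor products and do not increase on passing to a subspace. In case (a) we may therefore take

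$$n=d^l,\quad n_3=d,\quad\alpha=(\mu r/d)^l,\quad\alpha'=\mu r/d,\quad\beta=\alpha\alpha',\quad r_1=r^l,\quad r_3=w=r.$$

In case (b), take $\alpha=\alpha'=\mu r/d$ and $\beta=\mu r/d^2$. A subspace of $\mathbb R^d$ with leverage at most $\mu r/d$ has dimension at most $\mu r$. We may thus take $r_1=r_3=\min\{r,\lfloor\mu r\rfloor\}$, which gives $w=\mu r$.

Choose $L$ to be a sufficiently large multiple of $l\log d$. In both cases, (3) shows that $Lp_0d^{2l+1}$ is at most $m_0$ times a constant depending on $l$. Apply Theorem 2 with $t_{\max}=d^{10}$, and then (2). ∎

## Appendix C. Proof of Lemma 4

We need the following consequence of the matrix Chernoff inequality.

**Fact 3** ([24, Theorem 1.1]). Let $M_i$ be independent positive semidefinite matrices of size at most $n$, with $\|M_i\|\le b$ and $\|\sum_i\mathbb EM_i\|\le\theta$. Then $\|\sum_iM_i\|\le e^2\theta+Lb$ with probability at least $1-ne^{-L}$.

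**Step 1: Counting walks.** Consider the complete bipartite graph on rows $i$ and groups $c$. Fix a root row and a list of walk lengths with total $\ell\le L$. Consider all families of walks from the root with these lengths in which every edge used is traversed at least twice. When the diagonal of $N$ is removed, we also forbid consecutive steps $i\to c\to i$.

Give a family the weight

$$\zeta^{-z/2}\,\mathbb E\prod_{\text{steps}}\|E_{ic}\|,$$

where $z$ is the number of its walks that end at a group. We claim that

$$\text{the total weight is at most }2^\ell(L\theta)^{\ell/2}. \tag{15}$$

Read the steps of a family in order. Its *shape* records which steps reach a new vertex, and which earlier vertex each other step reaches. Suppose that a shape has $f$ distinct edges, $f_0$ steps to new vertices, and $f_1$ distinct groups. The steps to new vertices form a spanning tree.

Apply (8) to each distinct edge, and bound each non-tree $v_{ic}$ by $\theta/(L\zeta)$. Then sum over the vertex labels, starting from the leaves of the tree. By (9), each new group contributes at most $\theta\zeta$, and each new row at most $\theta/\zeta$. The shape therefore has total weight at most

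$$(\theta/L)^{\ell/2-f}\,(\theta/L)^{f-f_0}\,\theta^{f_0}\,\zeta^{2f_1-f-z/2}=\theta^{\ell/2}L^{f_0-\ell/2}\,\zeta^{2f_1-f-z/2}.$$

The last factor is at most $1$. This is immediate if $\zeta=1$. Otherwise steps $i\to c\to i$ are forbidden, and we split the exponent into contributions from the groups:

- A group incident to at least two distinct edges contributes at most $2-2=0$.
- A group incident to only one edge cannot be passed through. That edge is traversed at least twice, so at least two walks end there. The contribution is at most $2-1-1=0$.

There are at most $2^\ell$ choices for the set of steps to new vertices. Each choice gives at most $L^{\ell-f_0}$ shapes. This proves (15).

**Step 2: Tail bounds.** Put $\epsilon_0=2e\sqrt{L\theta}$, $W_{2a}=N^aU$ and $W_{2a+1}=N^aEB$. For $1\le h\le L/2$, let $s=\lfloor L/(2h)\rfloor$, so that $\ell=2hs$ lies in $[L/2,L]$.

Expand $\|e_i^\top W_h\|^{2s}$ as a sum over $2s$ walks of length $h$ from row $i$. A term in which some edge occurs exactly once is linear in a centered block that is independent of the other factors, so its mean is zero. In the remaining terms, bound inner products by products of norms. Each endpoint contributes at most $\sqrt\gamma$ at a row and $\sqrt{\gamma/\zeta}$ at a group. By (15),

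$$\mathbb E\|e_i^\top W_h\|^{2s}\le\gamma^s2^\ell(L\theta)^{\ell/2}.$$

Markov's inequality gives $\|e_i^\top W_h\|\le\sqrt\gamma\,\epsilon_0^h$, except with probability $e^{-L/2}$. We take a union bound over $i$ and $h$.

Applied to closed walks of length $L$, (15) gives $\mathbb E\operatorname{tr}N^{L/2}\le n2^L(L\theta)^{L/2}$. Since $L/2$ is even, $\|N\|\le\epsilon_0^2$ except with probability $ne^{-L}$.

The rows $z_i$ of $Z=EB$ are independent, and

$$\sum_i\mathbb E\,z_i^\top z_i\preceq\sum_c\Big(\sum_iv_{ic}\Big)B_c^\top B_c\preceq\theta I.$$

Apply Fact 3 to the matrices $z_i^\top z_i\,\mathbb 1\{\|z_i\|^2\le\gamma\epsilon_0^2\}$. On the event for $h=1$, all these indicators equal one. Hence $\|Z\|^2\le e^2\theta+L\gamma\epsilon_0^2$, with an additional failure probability of $ne^{-L}$.

Set $\epsilon=2(\epsilon_0^2+e^2\theta+L\gamma\epsilon_0^2)^{1/2}$. We have proved the spectral bounds in (6), and the row bounds for $h\le L/2$. For $h>L/2$, the spectral bounds give

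$$\|W_h\|_{2,\infty}\le(\epsilon/2)^h\le2^{-L/2}\epsilon^h\le\sqrt\gamma\,\epsilon^h,$$

because $2^{-L}\le1/n\le\gamma$. ∎

## References

[1] X. Lv, W. Cui and Y. Liu, "Time-data tradeoffs in structured signals recovery via the proximal-gradient homotopy method," arXiv:2104.02861.

[2] S. Oymak, B. Recht and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," *IEEE Trans. Inf. Theory*, 2018.

[3] S. Oymak and M. Soltanolkotabi, "Fast and reliable parameter estimation from nonlinear observations," *SIAM J. Optim.*, 2017.

[4] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[5] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[6] "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[7] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," *COLT*, 2016.

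[8] A. Montanari and N. Sun, "Spectral algorithms for tensor completion," *Comm. Pure Appl. Math.*, 2018.

[9] A. Potechin and D. Steurer, "Exact tensor completion with sum-of-squares," *COLT*, 2017.

[10] B. Kivva and A. Potechin, "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS," preprint, 2020.

[11] D. Xia and M. Yuan, "On polynomial time methods for exact low-rank tensor completion," *Found. Comput. Math.*, 2019.

[12] T. Tong, C. Ma, A. Prater-Bennette, E. Tripp and Y. Chi, "Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements," *J. Mach. Learn. Res.*, 2022.

[13] A. Liu and A. Moitra, "Tensor completion made practical," *NeurIPS*, 2020.

[14] C. Cai, G. Li, H. V. Poor and Y. Chen, "Nonconvex low-rank tensor completion from noisy data," *Oper. Res.*, 2022.

[15] C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen, "Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees," *Ann. Statist.*, 2021.

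[16] M. Hardt and M. Wootters, "Fast matrix completion without the condition number," *COLT*, 2014.

[17] P. Jain and P. Netrapalli, "Fast exact matrix completion with finite samples," *COLT*, 2015.

[18] J.-F. Cai, X. Lu and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[19] Y. Zhou and Y. Chen, "Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA," *Ann. Statist.*, 2025.

[20] L. Erdős, A. Knowles, H.-T. Yau and J. Yin, "Spectral statistics of Erdős–Rényi graphs I: Local semicircle law," *Ann. Probab.*, 2013.

[21] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "The reusable holdout: Preserving validity in adaptive data analysis," *Science*, 2015.

[22] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[23] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, 2011.

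[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
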